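# Cube-Root Degree Dependence in Active Learning of Ising Model Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An Ising model can be learned by repeatedly preparing a configuration and observing one step of Glauber dynamics. We ask how much is gained by choosing the configurations adaptively. For $n$ spins, maximum degree $d$ and coupling magnitudes between $\alpha\le 1/2$ and $\beta\ge1$, every learner needs $\Omega(d^{1/3}e^{2\beta}\alpha^{-2}n\ln n)$ samples. Without adaptivity, the factor $d^{1/3}$ becomes $d^{1/2}$. When any two nodes have a bounded number of common neighbors, one round of feedback attains the cube-root bound, up to a polylogarithmic factor in $d$ and an additive pilot cost. The upper bound rests on a new theorem about balancing many sparse linear forms at once.

## 1. Introduction

A graphical model records which variables of a random system interact directly, and recovering its graph from data is a basic problem of statistical inference. For Ising models observed at equilibrium, the number of samples required is exponential in $\beta d$, the product of the largest coupling and the maximum degree (Santhanam & Wainwright, 2012). A single Glauber trajectory faces a similar barrier (Bresler et al., 2018).

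Dutt, Lokhov, Vuffray and Misra (2021) showed that restarts help. In their *M-regime*, each sample is one Glauber step from a uniformly random configuration. They proved a bound proportional to $e^{2\beta d}$, which Gaitonde & Mossel (2024) improved to $e^{O(\beta\sqrt d)}$. Dutt et al. also proposed an active learner that selects the initial configurations from its current estimate. On a small lattice it saved about 47% of the samples and left the growth rate in $\beta$ unchanged.

We know of no published lower bound for such learners, and of no proof that they can gain more than a constant factor. Other work on active learning of graphical models concerns equilibrium samples, with control over the observed nodes (Dasarathy et al., 2016) or the external fields (Jiang et al., 2019). The M-regime has a difficulty of its own: the configuration is chosen *before* the updated node is drawn, so it has to be informative for many nodes at once.

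In this work we show that adaptivity cannot improve the worst-case factor $e^{2\beta}$, and cannot reduce the dependence on the degree below $d^{1/3}$. Non-adaptive designs need $d^{1/2}$. We then attain $d^{1/3}$, up to logarithms, on graphs of bounded codegree. This class contains our lower-bound examples, as well as lattices and typical large random regular graphs.

Section 2 sets up the problem, and Section 3 gives the learner and the theorems. Section 4 draws two consequences, and Section 5 states what remains open. The proofs are in Appendices S1–S4.

## 2. Problem statement

### 2.1. Ising model

We consider zero-field models on a graph $([n],E)$ with symmetric coupling matrix $J$. The local field at node $i$ in configuration $\sigma\in\{\pm1\}^n$ is $h_i=J_i\cdot\sigma$. We use two classes.

- The **general class** $\mathcal G_t$ contains the models with maximum degree at most $d$ and $\alpha\le|J_{ij}|\le\beta$ on every edge, in which any two nodes have at most $t$ common neighbors. The class in Theorem 1 of Dutt et al. is $\mathcal G_d$.
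- The **two-level class** $\mathcal T_t\subset\mathcal G_t$ further requires every coupling to have magnitude $\beta$ (strong) or $\alpha$ (weak), with at most two weak edges per node. The synthetic benchmarks of Dutt et al. have this form.

### 2.2. Glauber dynamics and observations

At each step the learner chooses an initial configuration $\sigma$. A node $I$ is then drawn uniformly from $[n]$. The learner observes $I$ and its updated spin $y\in\{\pm1\}$, where $\mathbb E[y\mid\sigma,I]=\tanh h_I$.

An *adaptive* learner may use all earlier observations to choose $\sigma$. A *non-adaptive* learner draws its whole sequence of configurations in advance, from any joint distribution.

### 2.3. The active model selection problem

The learner knows $n,d,t,\alpha,\beta$. It *learns* a class with $m$ samples if, for every model in the class, it outputs $E$ with probability at least $0.95$ after $m$ steps.

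**Notation.** $U$ is the uniform distribution on $\{\pm1\}^n$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume $d\ge4$ and $t\ge1$, and put
$$m_0=e^{2\beta}\alpha^{-2}\,n\ln n,\qquad \kappa=\min\{(td)^{1/3}\ln^6d,\ \sqrt d\}.$$

## 3. Learning Ising models from chosen initial states

### 3.1. Learning algorithm

An update says little about a weak edge when the local field is large. The learner therefore wants small fields at many nodes, while keeping enough variation to tell candidate neighbors apart.

Let $A$ be a matrix with $n$ columns. We say that a distribution $Q$ on $\{\pm1\}^n$ **balances row $i$ at level $p$** if
$$Q\big(|A_i\cdot\sigma|\le1\ \text{ and }\ v\cdot\sigma\ge1\big)\ge p \tag{1}$$
for every $v\in\mathbb R^n$ that has $v_j=1$ at some $j$ with $A_{ij}=0$.

The learner uses two batches of samples.

1. From uniform initial states, compute a pilot estimate $\hat J$ by nodewise least squares.
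2. Choose a distribution $Q$ that balances every row of $\hat J/\beta$, and draw the second batch from $(Q+U)/2$.
3. Use the second batch to decide the pairs with $\hat J_{ij}=0$.

Appendix S2 specifies the estimators in steps 1 and 3.

**Theorem 1 (Active structure learning in the M-regime).** *Let $\beta\ge1$, $0<\alpha\le1/2$ and $n\ge Cd^2$.*

*(i) Every learner for $\mathcal T_1$ needs $m\ge c\,d^{1/3}m_0$ samples.*

*(ii) Every non-adaptive learner for $\mathcal T_1$ needs $m\ge c\,d^{1/2}m_0$ samples.*

*(iii) The two-batch learner learns $\mathcal T_t$ and $\mathcal G_t$ with $m\le C(\kappa m_0+m_1)$ samples, where the pilot cost is*
$$m_1=\begin{cases}d^{3/2}\,n\ln n&\text{for }\mathcal T_t,\\ d^4e^{10\beta}\alpha^{-1}\ln(1/\alpha)\,n\ln n&\text{for }\mathcal G_t.\end{cases}$$

The lower bounds hold for all of our classes, since each contains $\mathcal T_1$. The pilot cost is $O(m_0)$ for $\mathcal T_t$ when $e^\beta/\alpha\ge d$, which includes fixed $\alpha$ and growing $\beta$. It is $O(m_0)$ for $\mathcal G_t$ when $\alpha\le(de^{2\beta})^{-5}$. In these ranges, and for fixed $t$, the minimax sample complexities are
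$$m^\star_{\rm adaptive}=d^{1/3+o(1)}\,m_0,\qquad m^\star_{\rm non\text{-}adaptive}=\Theta(d^{1/2}m_0).$$
The non-adaptive upper bound is the case $Q=U$ of the same proof.

The main task is to construct $Q$.

**Condition 1.** The matrix $A$ has entries in $[-1,1]$, has at most $d$ nonzero entries in each row and each column, and satisfies
$$\langle A_i,A_{i'}\rangle^2\le t\sum_l A_{il}^2A_{i'l}^2\qquad(i\ne i').$$

By Cauchy–Schwarz, the inequality holds whenever the two supports share at most $t$ columns.

**Theorem 2 (Simultaneous balancing).** *Under Condition 1, some distribution balances every row of $A$ at level $c/\kappa$.*

### 3.2. Degree scaling of the sample complexity

Here is an outline of where the exponent $1/3$ comes from. Dutt et al. observed that an odd number of equal strong couplings hides a weak edge, because their contribution to the field is at least $\beta$ in magnitude. Suppose that each node of interest has $k$ strong neighbors, and each of those neighbors serves $d$ such nodes. A random configuration minimizes the field at a fraction $k^{-1/2}$ of the nodes. When the couplings have random signs, optimizing the configuration raises this only to $O(k^{-1/2}+k/d)$. The worst case is $k\approx d^{2/3}$.

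Theorem 2 attains this fraction for arbitrary signs and real weights. Discrepancy bounds of order $\sqrt d$ do not help, because a field of $3\beta$ already carries exponentially less information than a field of $\beta$. We instead split the spins into two independent halves, which exchange short random messages about their partial fields. In a typical round, the messages barely change either half's conditional marginals. The two messages of that round can then be coupled so that many partial fields cancel.

The ingredients are the pinning argument (Montanari, 2008; Raghavendra & Tan, 2012), the sequential coupling of Marton (1986), and an encoding argument for spread sets in the style of Alweiss et al. (2021). The exchange of messages was suggested by the protocol of Yannakakis (1991).

## 4. Applications

### 4.1. Spin glasses on arbitrary graphs

Take a two-level model on any graph of maximum degree $d$, and give its strong couplings independent uniform signs. By Hoeffding's inequality, their sign matrix satisfies Condition 1 with $t=8\ln n$, with probability at least $1-n^{-2}$. The proof of Theorem 1(iii) uses the codegree only through Condition 1. These models can therefore be learned with $\kappa=O((d\ln n)^{1/3}\ln^6d)$, whatever their codegree.

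### 4.2. Bisecting families

A two-coloring *bisects* a set if its two color counts differ by at most one. Consider $N\ge2$ sets of size $d$, with each point in at most $d$ sets. Balachandran et al. (2016, Theorem 8) show that $O(\sqrt d\ln d)$ colorings suffice to bisect every set at least once.

Suppose that pairwise intersections have size at most $t$. Theorem 2, applied to the incidence matrix with a zero column appended, gives one coloring that bisects a fraction $c/\kappa$ of the sets. Repeating on the remaining sets uses $O(\kappa\ln N)$ colorings. For bounded $t$ and $N$ polynomial in $d$, this is $d^{1/3+o(1)}$.

## 5. Conclusions and future work

On graphs of bounded codegree, and in the ranges stated after Theorem 1, adaptivity reduces the minimax sample complexity by a factor $d^{1/6+o(1)}$. One round of feedback is enough.

Three limitations remain. For unrestricted codegree, we place the exponent of $d$ only between $1/3$ and $1/2$. We give no polynomial-time sampler for $Q$. Finally, the gain is asymptotic in $d$, so it does not account for the constant measured by Dutt et al. at $d=4$.

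# Appendix

## S1. Auxiliary inequalities

The following three lemmas are variants of standard facts.

**Lemma 1.** *For $a\in[-1,1]^n$, we have $U(|a\cdot\sigma|\le1)\ge c/(1+\|a\|_2)$. Moreover, $U$ balances the row $a$ at level $c/(1+\|a\|_2)$.*

*Proof.* If $\|a\|_2\le1/2$, the first claim follows from Chebyshev's inequality. Otherwise let $S=a\cdot\sigma$ and $S_j=S-a_j\sigma_j$, and let $\phi$ clip its argument to $[-1,1]$. Averaging over $\sigma_j$ in the $j$th term gives
$$\mathbb E[S\phi(S)]\le\sum_ja_j^2\,\mathbb P(|S_j|\le|a_j|+1)\le2\|a\|_2^2\,\mathbb P(|S|\le1).$$
The left side is at least $\mathbb E|S|-1/4\ge\|a\|_2/\sqrt3-1/4\ge c\|a\|_2$. This proves the first claim.

For the second, take $v$ and $j$ as in (1). Flipping $\sigma_j$ preserves $S$ and changes $v\cdot\sigma$ by 2. Hence at least half of the points with $|S|\le1$ have $|v\cdot\sigma|\ge1$. By the symmetry $\sigma\mapsto-\sigma$, half of those have $v\cdot\sigma\ge1$. ∎

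The next lemma is a small-ball bound of the type introduced by Halász (1977).

**Lemma 2.** *Let $M$ have $N$ rows and squared column norms $D_l$, and suppose $MM^\top\succeq\lambda I$ with $\lambda>0$. For every $x\in\mathbb R^N$,*
$$U(\|M\sigma-x\|_\infty\le1)\le\Big[2e\Big(\frac1\lambda+\frac{\sum_lD_l^2}{N\lambda^2}\Big)\Big]^{N/2}.$$

*Proof.* Let $u_l$ be the nonzero columns of $(MM^\top)^{-1/2}M$, and put $b_l=\|u_l\|^2\le D_l/\lambda$. Then $\sum_lu_lu_l^\top=I$ and $\sum_lb_l=N$.

The event implies $\|V\|^2\le N/\lambda$, where $V=\sum_l\sigma_lu_l-(MM^\top)^{-1/2}x$. With $g$ a standard Gaussian vector, its probability is therefore at most
$$e^{N/2}\,\mathbb Ee^{-\lambda\|V\|^2/2}\le e^{N/2}\,\mathbb E\prod_l|\cos(\sqrt\lambda\langle g,u_l\rangle)|.$$

The geometric Brascamp–Lieb inequality (Ball, 1989) states that, for such vectors and any $f_l\ge0$,
$$\mathbb E\prod_lf_l(\langle g,u_l\rangle/\|u_l\|)^{b_l}\le\prod_l(\mathbb Ef_l(g_1))^{b_l}.$$
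Take $f_l(s)=|\cos(\sqrt{\lambda b_l}\,s)|^{1/b_l}$. The density of $\sqrt{\lambda b_l}\,g_1$ modulo $\pi$ is at most $1/\pi+(2\pi\lambda b_l)^{-1/2}$, and $\cos s\le e^{-s^2/2}$ for $|s|\le\pi/2$. Thus
$$\mathbb Ef_l(g_1)\le\sqrt{b_l}+\lambda^{-1/2}\le\sqrt{2(b_l+1/\lambda)}.$$
The arithmetic–geometric mean inequality with weights $b_l/N$ finishes the proof. ∎

**Lemma 3.** *Let $G\succeq0$ be $N\times N$, with diagonal entries at least $a>0$ and $\operatorname{tr}G^2\le bN$. Then $G$ has a principal submatrix of size at least $a^2N/(32b)$ whose least eigenvalue is at least $a/8$.*

*Proof.* Set the eigenvalues above $2b/a$ to zero. This gives $0\preceq G'\preceq G$ with $\operatorname{tr}G'\ge aN/2$. By restricted invertibility (Spielman & Srivastava, 2012), $G'$ has a principal submatrix of size $\lfloor\operatorname{tr}G'/(4\|G'\|)\rfloor$ with least eigenvalue at least $\operatorname{tr}G'/(4N)$. Use the same indices for $G$, or a single index if this size is zero. ∎

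## S2. Analysis of the estimators

We prove Theorem 1(iii), assuming Theorem 2. For $s\ge C\ln n$, a batch of $2ns$ steps updates every node at least $s$ times, except with probability $n^{-2}$. It therefore suffices to count updates at a fixed node $i$. The failure probabilities below sum to $O(1/n)$.

Write $f_w(\sigma)=\tanh(w\cdot\sigma)$, with norms taken in $L^2(U)$. Let $\hat w$ minimize the empirical squared loss over a finite set $\mathcal N$, using $s$ updates from the first batch. The excess loss of $w$ is bounded, has mean $\|f_w-f_{J_i}\|^2$, and has second moment at most 16 times its mean. By Bernstein's inequality, with probability at least $1-n^{-3}$,
$$\|f_{\hat w}-f_{J_i}\|^2\le3\min_{w\in\mathcal N}\|f_w-f_{J_i}\|^2+C\ln(n|\mathcal N|)/s. \tag{S1}$$

### S2.1. The two-level class

**First batch.** Let $\mathcal N$ consist of the $d$-sparse vectors with entries in $\{0,\pm\alpha,\pm\beta\}$. Suppose that $w,w'\in\mathcal N$ have different strong parts. By symmetry, assume $w_j=\beta$ and $w'_j\le\alpha$.

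By Lemma 1, $|\sum_{l\ne j}w_l\sigma_l|\le\beta$ with probability at least $c/\sqrt d$. On this event, raising $\sigma_j$ increases $f_w$ by at least $\tanh2>0.96$. It increases $f_{w'}$ by at most $2\tanh(1/2)<0.93$. Hence $\|f_w-f_{w'}\|^2\ge c/\sqrt d$. By (S1), $Cd^{3/2}\ln n$ updates recover the strong part of $J_i$, which we call $\hat J_i$.

**Second batch.** The matrix $\hat J/\beta$ satisfies Condition 1, so Theorem 2 supplies $Q$. Maximize the likelihood over the $O(n^2)$ vectors $w$ obtained from $\hat J_i$ by inserting at most two entries $\pm\alpha$ outside its support.

If $w\ne J_i$, choose $j$ with $|w_j-J_{ij}|\ge\alpha$, and apply (1) with $v=(w-J_i)/(w_j-J_{ij})$. With probability at least $c/\kappa$, the fields $h=J_i\cdot\sigma$ and $h'=w\cdot\sigma$ lie in $[-\beta-1,\beta+1]$ and differ by at least $\alpha$. The Hellinger affinity of the two update laws is then
$$\frac{\cosh((h+h')/2)}{\sqrt{\cosh h\cosh h'}}\le\exp\big(-\alpha^2\operatorname{sech}^2(\beta+1)/8\big).$$
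After $s$ updates, $w$ has likelihood at least that of $J_i$ with probability at most $\exp(-cs\alpha^2e^{-2\beta}/\kappa)$. A union bound shows that $s=C\kappa e^{2\beta}\alpha^{-2}\ln n$ suffices.

### S2.2. The general class

**First batch.** Put $\epsilon^2=c\alpha e^{-\beta}d^{-9/4}$, with $c$ small. Let $\mathcal N$ consist of the $d$-sparse vectors in $[-\beta,\beta]^n$ on a grid of mesh $c\epsilon e^{-4\beta}d^{-2}$.

Suppose $|w_j-J_{ij}|\ge\epsilon$. With probability at least $c/\sqrt d$ we have $|\sum_{l\ne j}J_{il}\sigma_l|\le\beta$. Then $|h_i|\le2\beta$, and one of the two values of $\sigma_j$ gives $|w\cdot\sigma-h_i|\ge\epsilon$. Therefore
$$\|f_w-f_{J_i}\|^2\ge c\epsilon^2e^{-8\beta}/\sqrt d.$$
Since $\ln|\mathcal N|\le Cd\ln(ne^\beta/\alpha)$, (S1) gives $\|\hat w-J_i\|_\infty<\epsilon$ after $Cm_1/n$ updates.

Obtain $\hat J_i$ by setting the entries of $\hat w$ below $\epsilon$ in magnitude to zero. Every remaining entry is a true edge, so $\hat J/\beta$ satisfies Condition 1. Also, $\hat h_i=\hat J_i\cdot\sigma$ satisfies $|h_i-\hat h_i|\le2d\epsilon\le1$.

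**Second batch.** We use the classical one-step correction. All expectations are now under $(Q+U)/2$. The matrix $\Sigma=\mathbb E[\operatorname{sech}^2(\hat h_i)\sigma\sigma^\top]$ is positive definite and known to the learner. If $\hat J_{ij}=0$, then (1) gives
$$V:=(\Sigma^{-1})_{jj}=\Big(\min_{v_j=1}v^\top\Sigma v\Big)^{-1}\le C\kappa e^{2\beta}.$$
Let $u=(\Sigma^{-1}\sigma)_j$ and $\Gamma=u\,(y-\tanh\hat h_i)$. By the definition of $\Sigma$,
$$\mathbb E[u\operatorname{sech}^2(\hat h_i)(h_i-\hat h_i)]=J_{ij},\qquad\mathbb E[u^2\operatorname{sech}^2\hat h_i]=V.$$
Between $h_i$ and $\hat h_i$, the first two derivatives of $\tanh$ are at most $C\operatorname{sech}^2\hat h_i$ in magnitude. Taylor's theorem, Cauchy–Schwarz and $\kappa\le\sqrt d$ give
$$|\mathbb E\Gamma-J_{ij}|\le Cd^2\epsilon^2\sqrt V\le\alpha/8,\qquad\mathbb E\Gamma^2\le CV.$$
Take the median of $C\ln n$ sample means of $\Gamma$, each over $C\kappa e^{2\beta}\alpha^{-2}$ updates. It is within $\alpha/4$ of $J_{ij}$ with probability at least $1-n^{-4}$. Thresholding its magnitude at $\alpha/2$ decides the pair. ∎

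## S3. Proof of the lower bounds

### S3.1. The hard models

Choose an odd prime $q\in[d/4,d-1]$, an odd integer $k\le q$, and a set $F\subseteq\mathbb F_q$ of size $k$. A *block* is the incidence graph between the $kq$ points of $F\times\mathbb F_q$ and the $q^2$ non-vertical lines of $\mathbb F_q^2$. Lines have degree $k$ and points have degree $q$. Its couplings are $\pm\beta$, with signs chosen below.

Take $\lfloor n/(4q^2)\rfloor$ pairs of blocks, and leave the other nodes isolated. In each pair, match every line with its copy. This gives $M\ge n/8$ candidate edges. Include each independently with probability $1/2$, with coupling $\alpha$. Degrees are at most $d$ and any two nodes share at most one neighbor, so every resulting model is in $\mathcal T_1$.

Let $A_i$ be the signed incidence vector of line $i$, and set
$$W(\sigma)=\sum_{\text{lines }i}e^{-2\beta(|A_i\cdot\sigma|-1)}.$$
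Since $k$ is odd, each summand lies in $[0,1]$. For fixed $\sigma$ and uniform random signs, the summands are independent and have mean at most $3/\sqrt k$.

We claim that the signs can be fixed so that the queried configurations $\sigma^1,\dots,\sigma^m$ satisfy
$$\sum_{\tau\le m}\mathbb EW(\sigma^\tau)\le Cmn/\kappa_*. \tag{S2}$$
Here $\kappa_*=d^{1/2}$ for a non-adaptive learner and $\kappa_*=d^{1/3}$ for an arbitrary learner.

In the non-adaptive case, take $k=q$ and average over the signs. In the adaptive case, let $W_0$ be the contribution of one block. It depends only on the $kq$ point spins, so
$$\mathbb E_{\rm signs}\exp\big(\max_\sigma W_0(\sigma)\big)\le2^{kq}\exp(6q^2/\sqrt k).$$
With $k\asymp q^{2/3}$, some choice of signs has $W_0(\sigma)\le Cq^{5/3}$ for every $\sigma$. Using these signs in all blocks gives (S2).

### S3.2. Proof of Theorem 1(i) and (ii)

For a candidate edge $f$, consider the updates at its two endpoints. Let $L_f$ be their log-likelihood ratio of the true status of $f$ against the opposite status.

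The query rule depends only on past observations, and the candidate edges are disjoint. The likelihood therefore factorizes over $f$. The posterior is a product measure in which $f$ has odds $e^{\pm L_f}$.

Changing the status of $f$ moves the field at an endpoint $i$ by $\alpha$. The Kullback–Leibler divergence of that update is at most $C\alpha^2e^{-2\beta|A_i\cdot\sigma|}$. Also $\mathbb Ee^{-L_f}=1$ and $|x|\le x+2e^{-x}$. The chain rule and (S2) give
$$\frac1M\sum_f\mathbb E|L_f|\le2+\frac{C\alpha^2e^{-2\beta}}{Mn}\sum_\tau\mathbb EW(\sigma^\tau)\le2+\frac{Cm}{\kappa_*m_0}\ln n.$$

If $m\le c\kappa_*m_0$ and $n$ is large, this is at most $(\ln n)/40$. By Markov's inequality, with probability at least $0.9$, half of the candidates have $|L_f|\le\frac12\ln n$. Any estimate is therefore correct with probability at most
$$0.1+\big(1-(1+\sqrt n)^{-1}\big)^{M/2}<0.95.\qquad∎$$

## S4. Proof of the balancing theorem

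Lemma 1 already gives level $c/\sqrt d$. We may thus assume $t\le d$ and prove level $c(td)^{-1/3}\ln^{-6}d$. Set
$$p_0=c_0(td\ln^2d)^{-1/3},\qquad p_1=c_0p_0/\ln^3d.$$
The small absolute constant $c_0$ is fixed last. The other constants in Propositions 1 and 2 and their proofs do not depend on it.

### S4.1. The message process

Fix $k$ with $p_1^{-2}\le k\le d$. Put $\theta=p_0\sqrt k$ and $\eta=p_1\sqrt k$, so that $1\le\eta\le\theta$. Split the columns into two parts, writing $A_i=(A_i',A_i'')$, and consider a set $\mathcal R$ of rows with the following property.

**Condition 2.** For all $i\in\mathcal R$ and all $i'\in\mathcal R\setminus\{i\}$,
$$k\le\|A_i\|^2<2k,\qquad\|A_i'\|^2\ge k/4,\qquad\langle A_i',A_{i'}'\rangle^2\le5t\ln d\sum_lA_{il}^2A_{i'l}^2,$$
and the same bounds hold with $A''$ in place of $A'$.

**Cells.** Let $\sigma=(\xi,\zeta)$ be uniform, and put $X_i=A_i'\cdot\xi$ and $Y_i=-A_i''\cdot\zeta$. A *cell* is a pair $z=(i,w)\in\mathcal R\times\mathbb Z$. Define the random sets
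$$\mathcal X=\{(i,w):X_i\in[w,w+2)\},\qquad\mathcal Y=\{(i,w):Y_i\in[w,w+2)\}.$$
Each contains two cells per row. They share a cell of row $i$ if $|A_i\cdot\sigma|\le1$, and only if $|A_i\cdot\sigma|<2$.

Let $N_i$ count the shared cells of row $i$, and let $\pi_z=\mathbb P(z\in\mathcal X\cap\mathcal Y)$. For $i\neq i'$ we have
$$\mathbb EN_i=\sum_w\pi_{(i,w)}\le\frac C{\sqrt k},\qquad\mathbb EN_iN_{i'}\le\frac Ck,\qquad\sum_w\pi_{(i,w)}\ln\frac e{\pi_{(i,w)}}\le\frac{C\ln d}{\sqrt k}. \tag{S3}$$
The first two bounds are Lemma 2 for one and two rows. For two rows, the least eigenvalue is at least $k-\sqrt{2tk}\ge k/2$, because $k\ge t/c_0^2$. The third follows by treating separately the $O(d)$ cells with $0<\pi_z\le d^{-2}$.

**Messages.** There are $R$ rounds, indexed by $r=0,\dots,R-1$. Let $\mathcal F_r$ be the transcript before round $r$. Let $\mu_r$ and $\nu_r$ be the conditional laws of $\xi$ and $\zeta$ given $\mathcal F_r$. Abbreviate $\mu_r(z)=\mu_r(z\in\mathcal X)$ and $\nu_r(z)=\nu_r(z\in\mathcal Y)$.

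A cell is *live at time $r$* if $\mu_s(z),\nu_s(z)\le1/\theta$ for all $s\le r$. By Lemma 2, all cells are live at time 0 when $c_0$ is small. In round $r$, two sets are announced, using fresh independent coins:

- $a_r$ contains each live $z\in\mathcal X$ with probability $\eta\nu_r(z)$;
- $b_r$ contains each live $z\in\mathcal Y$ with probability $\eta\mu_r(z)$.

Each message depends only on the transcript, one half of $\sigma$, and its own coins. By induction, $\xi$ and $\zeta$ are independent given $\mathcal F_r$. Moreover, $\mu_{r+1}$ depends only on $(\mathcal F_r,a_r)$, and $\nu_{r+1}$ only on $(\mathcal F_r,b_r)$.

The *loss* $\ell_i$ of row $i$ is the expected number of its cells that lie in $\mathcal X\cap\mathcal Y$ and are not live at time $R$.

### S4.2. Proof of Theorem 2

We use two propositions, proved in S4.3 and S4.4.

**Proposition 1 (Coupling).** *There are absolute constants $c_1,C_1$ such that, with $R=\lceil C_1\ln d\rceil$, one distribution balances at level $cp_1$ every row $i\in\mathcal R$ with $\ell_i\le c_1/\sqrt k$.*

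**Proposition 2 (Small loss).** *Take this $R$, and let $c_0$ be small enough. If the rows of $\mathcal R'\subseteq\mathcal R$ share no column with those of $\mathcal R\setminus\mathcal R'$, then $\sum_{i\in\mathcal R'}\ell_i\le c_1|\mathcal R'|/(2\sqrt k)$.*

Let $\rho$ be any probability weighting of the rows. We claim that some distribution balances, at level $cp_1$, a set of rows of weight at least $c/\ln^2d$.

If the rows with $\|A_i\|^2<p_1^{-2}$ carry half the weight, then $U$ works by Lemma 1. Otherwise, discard rows of weight zero and proceed as follows.

1. Keep the rows in one range $k\le\|A_i\|^2<2k$ with $k\ge p_1^{-2}$. The best range has weight at least $c/\ln d$.
2. Call $\lfloor\log_2\rho_i\rfloor$ the *tier* of row $i$. Keep the best residue class of tiers modulo $\lceil2\log_2d\rceil+2$. Its weight is at least $c/\ln^2d$.
3. Delete each row that shares a column with a row of higher tier. Every row meets at most $d^2$ others, and weights in different tiers differ by a factor of at least $2d^2$. Hence half the weight survives.
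4. Split the columns at random, and delete the rows involved in a violation of Condition 2. By the inequalities of Chebyshev and Hoeffding, a row is deleted with probability at most $8/k+d^2\cdot2d^{-4}\le1/2$. Fix a split that keeps half the weight.

Let $\mathcal R$ be the remaining rows. Proposition 2 applies to each tier, so half the rows of each tier have $\ell_i\le c_1/\sqrt k$. These rows carry at least a quarter of the weight of $\mathcal R$. Proposition 1 now proves the claim.

Apply the minimax theorem to the finite game in which one player picks a row and the other picks a set of rows that some distribution balances at level $cp_1$. It gives a random such set that contains each row with probability at least $c/\ln^2d$. The corresponding mixture of distributions balances every row at level
$$cp_1/\ln^2d\ge c(td)^{-1/3}\ln^{-6}d.\qquad∎$$

### S4.3. Proof of Proposition 1

**The distribution.** Choose $r$ uniformly from $\{0,\dots,R-1\}$ and sample $\mathcal F_r$. Then generate $a_r$ and $b_r$ together, cell by cell in a fixed order. At each cell, draw one fresh uniform variable on $[0,1]$. Each message includes the cell if this variable is below that message's inclusion probability, conditioned on $\mathcal F_r$ and its own earlier decisions. Each message thus keeps its original conditional law.

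Finally, draw $\xi\sim\mu_{r+1}$ and $\zeta\sim\nu_{r+1}$ independently. Let $Q$ be the law of $(\xi,\zeta)$.

**Reduction to rectangles.** Fix a row $i$ and a vector $v$ as in (1), and let $\mathcal E$ be the event in (1). It is the intersection of three comparisons of the form $f(\xi)\ge g(\zeta)$.

Fix a cell $z$ of row $i$, and condition $U$ on $z\in\mathcal X\cap\mathcal Y$. The two halves remain independent. For each comparison, cut the real line at the $K$-quantiles of $f$, treating the cut points as separate pieces. The pieces containing $f$ and $g$ decide the comparison, unless both values fall in the same open interval. That has probability at most $1/K$.

The three comparisons together produce at most $(2K)^6$ rectangles. Hence there is a rectangle $\mathcal A_z\times\mathcal B_z\subseteq\mathcal E$, possibly empty, with $\mathcal A_z\subseteq\{z\in\mathcal X\}$, $\mathcal B_z\subseteq\{z\in\mathcal Y\}$ and
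$$U(\mathcal A_z\times\mathcal B_z)\ge(2K)^{-6}\big[U(\mathcal E,\ z\in\mathcal X\cap\mathcal Y)-3\pi_z/K\big].$$
Take $K$ to be a large absolute constant, and sum over the cells of row $i$. Lemma 1 and (S3) give an absolute constant $c_1>0$ with
$$\sum_zU(\mathcal A_z\times\mathcal B_z)\ge3c_1/\sqrt k. \tag{S4}$$

**One round.** Fix $r$, a transcript $\mathcal F_r$, and a live cell $z$ with $\mu_r(z)\nu_r(z)>0$. All probabilities in this step are conditional on $r$ and $\mathcal F_r$. For events $\mathcal A$ of $\xi$ and $\mathcal B$ of $\zeta$, define
$$\Delta_1(\mathcal A)=\nu_r(z)\,\mathbb E|\mu_{r+1}(\mathcal A)-\mu_r(\mathcal A)|,\qquad\Delta_2(\mathcal B)=\mu_r(z)\,\mathbb E|\nu_{r+1}(\mathcal B)-\nu_r(\mathcal B)|.$$
Write $\Delta_1(z)$ and $\Delta_2(z)$ for the events $z\in\mathcal X$ and $z\in\mathcal Y$.

Both messages include $z$ with the same probability $\eta\mu_r(z)\nu_r(z)$. Given its earlier decisions, $a_r$ includes $z$ with probability $\eta\nu_r(z)$ times the conditional mean of $\mu_{r+1}(z)$. The symmetric statement holds for $b_r$. By the coupling and Jensen's inequality,
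$$\mathbb P(z\in a_r\setminus b_r)\le\eta\,[\Delta_1(z)+\Delta_2(z)].$$

Put $\gamma=\mu_r(\mathcal A_z)/\mu_r(z)$ and $\gamma'=\nu_r(\mathcal B_z)/\nu_r(z)$. Let $\bar\mu$ be the law of $\xi$ given $a_r\setminus\{z\}$. Given that set, $z\in a_r$ has probability $\eta\nu_r(z)\bar\mu(z)$. On this event, $\mu_{r+1}(\mathcal A_z)=\bar\mu(\mathcal A_z)/\bar\mu(z)$. Using Jensen's inequality again,
$$\mathbb E\big[\mathbf 1_{z\in a_r}|\mu_{r+1}(\mathcal A_z)-\gamma|\big]=\eta\nu_r(z)\,\mathbb E|\bar\mu(\mathcal A_z)-\gamma\bar\mu(z)|\le\eta\,[\Delta_1(\mathcal A_z)+\Delta_1(z)].$$
The symmetric bound holds for $b_r$. On the event $z\in a_r\cap b_r$, use
$$\mu_{r+1}(\mathcal A_z)\nu_{r+1}(\mathcal B_z)\ge\gamma\gamma'-|\mu_{r+1}(\mathcal A_z)-\gamma|-|\nu_{r+1}(\mathcal B_z)-\gamma'|.$$
Combining these estimates yields
$$Q(\mathcal A_z\times\mathcal B_z\mid r,\mathcal F_r)\ge\eta\big[\mu_r(\mathcal A_z)\nu_r(\mathcal B_z)-2\Delta_1(z)-2\Delta_2(z)-\Delta_1(\mathcal A_z)-\Delta_2(\mathcal B_z)\big]. \tag{S5}$$
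This also holds, trivially, when $\mu_r(z)\nu_r(z)=0$.

**Averaging over rounds.** For a martingale $(M_r)$ in $[0,1]$ with deterministic $M_0>0$, Pinsker's inequality gives
$$(\mathbb E|M_{r+1}-M_r|)^2\le2M_0\,\mathbb E[M_{r+1}\ln M_{r+1}-M_r\ln M_r].$$
The right sides sum to at most $2M_0^2\ln(1/M_0)$. By Cauchy–Schwarz,
$$\frac1R\sum_{r<R}\mathbb E|M_{r+1}-M_r|\le M_0\sqrt{2\ln(e/M_0)/R}.$$
This bound is increasing in $M_0\in(0,1]$.

In the original process, $M_r=\mu_r(\mathcal A_z)\nu_r(z)$ is a martingale with $M_0\le\pi_z$. Averaging over $b_r$ shows that $\mathbb E\Delta_1(\mathcal A_z)\le\mathbb E|M_{r+1}-M_r|$. The other error terms in (S5) are handled in the same way. By Cauchy–Schwarz and (S3), the errors, averaged over $r$ and summed over the cells of row $i$, total at most $C\sqrt{\ln d/(Rk)}$.

For each $r$, (S4) and the definition of the loss give
$$\sum_z\mathbb E\big[\mathbf 1_{z\text{ live at }r}\,\mu_r(\mathcal A_z)\nu_r(\mathcal B_z)\big]\ge3c_1/\sqrt k-\ell_i.$$
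No configuration lies in more than two of the rectangles. If $\ell_i\le c_1/\sqrt k$ and $C_1$ is large, then
$$2Q(\mathcal E)\ge\frac\eta{\sqrt k}\Big(2c_1-C\sqrt{\ln d/R}\Big)\ge c_1p_1.\qquad∎$$

### S4.4. Proof of Proposition 2

The process runs independently on groups of rows that use disjoint columns. We may therefore assume $\mathcal R'=\mathcal R$. Write $N=|\mathcal R|$.

Fix a round $r$ and let $\omega=(\mathcal F_r,a_r)$. Let $\mathcal H$ be the set of cells that are live at time $r$ and have $\mu_{r+1}(z)>1/\theta$. This set is determined by $\omega$. Summing over the rounds and the two halves, it suffices to show
$$\mathbb E|\mathcal X\cap\mathcal Y\cap\mathcal H|\le c_1N/(4R\sqrt k).$$

Suppose this fails. Form $S$ by including each $z\in\mathcal X\cap\mathcal H$ independently with probability $\theta\nu_r(z)\le1$. Given $(\xi,\omega)$, the law of $\zeta$ is $\nu_r$. Hence
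$$\mathbb E|S|=\theta\,\mathbb E|\mathcal X\cap\mathcal Y\cap\mathcal H|\ge cp_0N/\ln d. \tag{S6}$$
We show that so large a set would reveal too much about $\xi$.

**A well-conditioned subset.** For each column $l$, put
$$D_l=\sum_{(i,w)\in S}A_{il}^2,\qquad Z_l=\sum_iN_iA_{il}^2,\qquad d_l=\sum_{i\in\mathcal R}A_{il}^2\le d.$$
Given $(\xi,\omega)$, both the mean and the variance of $D_l$ are at most $\theta\,\mathbb E[Z_l\mid\xi,\omega]$. Jensen's inequality and (S3) give
$$\mathbb ED_l^2\le\theta\,\mathbb EZ_l+\theta^2\,\mathbb EZ_l^2\le C\theta^2\big(d_l/\sqrt k+d_l^2/k\big)\le C\theta^2d_ld/k.$$
Let $D=p_0d\ln d$. Since $\sum_ld_l\le2kN$, (S6) implies
$$\mathbb E\sum_lD_l^2\le C\theta^2dN\le C_2kD\,\mathbb E|S|$$
for an absolute constant $C_2$. Call $S$ *good* if $\sum_lD_l^2\le2C_2kD|S|$. Good sets contribute at least half of $\mathbb E|S|$.

From a good $S$, keep one cell of each row that occurs, obtaining $S'$ with $|S'|\ge|S|/2$. Let $G$ be the Gram matrix of the corresponding vectors $A_i'$. We have $tD\ln d=c_0^3p_0^{-2}\le k$, so Condition 2 gives
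$$\operatorname{tr}G^2\le4k^2|S'|+5t\ln d\sum_lD_l^2\le Ck^2|S'|.$$
Lemma 3 selects $T\subseteq S'$ with $|T|\ge c|S|$ whose Gram matrix has least eigenvalue at least $ck$. Set $T=\emptyset$ when $S$ is not good. Then $\mathbb E|T|\ge c\,\mathbb E|S|$.

By Lemma 2, every possible value $T_0$ of $T$ satisfies
$$U(T_0\subseteq\mathcal X)\le\big(C(1+D)/k\big)^{|T_0|/2}\le(Cc_0/\theta)^{|T_0|}. \tag{S7}$$
The last step uses $\theta^2(1+D)/k=p_0^2+p_0^3d\ln d\le2c_0^2$.

**Counting information.** Write $I$ for mutual information and $H$ for entropy. The conditional law of $\xi$ given $(\omega,T)$ is supported on $\{T\subseteq\mathcal X\}$. By (S7),
$$I(\xi;\omega,T)\ge\mathbb E|T|\,\ln\frac\theta{Cc_0}. \tag{S8}$$

For an upper bound, let $P_\omega$ be the law on subsets $T_0\subseteq\mathcal H$ with weights $\prod_{z\in T_0}\theta\nu_r(z)\mu_{r+1}(z)$. The logarithm of its normalizing constant is at most $\sum_{z\in\mathcal H}\theta\nu_r(z)\mu_{r+1}(z)$, whose expectation is $\mathbb E|S|$. Since $T\subseteq S$, we also have
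$$\mathbb P(T=T_0\mid\xi,\omega)\le\prod_{z\in T_0}\theta\nu_r(z).$$
Therefore
$$I(\xi;T\mid\omega)\le\mathbb E\ln\frac{\mathbb P(T\mid\xi,\omega)}{P_\omega(T)}\le\mathbb E\sum_{z\in T}\ln\frac1{\mu_{r+1}(z)}+\mathbb E|S|\le\mathbb E|T|\ln\theta+\mathbb E|S|.$$
Combining this with (S8) and $I(\xi;\omega)\le H(\omega)$ gives
$$\mathbb E|T|\,\ln\frac1{Cc_0}\le H(\omega)+\mathbb E|S|.$$
Because $\mathbb E|T|\ge c\,\mathbb E|S|$, a small enough $c_0$ forces $\mathbb E|S|\le H(\omega)$.

The transcript $\omega$ consists of at most $2R$ messages, and each contains a given cell $z$ with probability at most $\eta\pi_z\le1$. Subadditivity of entropy, $\eta\ge1$ and (S3) give
$$\mathbb E|S|\le H(\omega)\le2R\sum_z\eta\pi_z\ln\frac e{\pi_z}\le Cp_1N\ln^2d=Cc_0\,p_0N/\ln d.$$
For small $c_0$, this contradicts (S6). ∎
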